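# Efficiency loss in distributionally robust convex multiobjective optimization: the sample size needed for a whole frontier, with application to portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ objectives that are expectations of bounded convex Lipschitz losses on a compact convex subset of the Euclidean unit ball. The distribution is known only through $N$ independent observations. We ask how close a distributionally robust efficient frontier can be to the true one. The worst-case efficiency loss is of order $m^{1/4}N^{-1/2}$ for $m\le N^{2/3}$, and of order $\min\{1,(\log(em/N^{2/3})/N)^{1/3}\}$ for larger $m$, up to an additive term $\log^*N/\sqrt N$ in the upper bound. The upper bound holds in every dimension. It is attained by a polyhedral ambiguity set that contains the true distribution with a fixed confidence. The lower bound holds for every statistical procedure, already in dimension $m$. For long-only portfolios of $n$ assets and $\ell_1$-Lipschitz losses, the upper bound is multiplied by $\sqrt{\log n}$, and the lower bound persists when $n$ exceeds a constant multiple of $m$.

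**Keywords** Multiobjective optimization · Distributionally robust optimization · Sample complexity · Portfolio optimization

## 1 Introduction

The componentwise minmax approach protects a multiobjective problem against uncertain data by replacing each objective with its worst case (Kuroiwa & Lee, 2012; Fliege & Werner, 2014). This protection moves the efficient frontier. Crespi et al. (2018) and Rocca (2022) bound the resulting *efficiency loss* for a given uncertainty set.

Rocca (2022) ends by proposing the distributionally robust version of this analysis, in which the uncertain object is a probability distribution. There the decision maker builds the uncertainty set from observations. The basic question is then how small the efficiency loss can be made, along the whole frontier, by a set that contains the true distribution with high probability.

For one convex Lipschitz objective on a Euclidean ball, $N$ observations give accuracy $N^{-1/2}$ in any dimension $n$ (Nemirovski et al., 2009). This holds although the empirical objective may have uniform error of order $\sqrt{n/N}$, and its minimizers may be poor (Shalev-Shwartz et al., 2010; Feldman, 2016).

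For several objectives, the general finite-sample results known to us rest on uniform convergence over the decisions [see e.g. Fliege and Xu (2011), Súkeník and Lampert (2022), Li et al. (2026)]. Guarantees for divergence and Wasserstein ambiguity sets similarly involve the complexity of the loss class or the dimension of the data (Duchi & Namkoong, 2019; Mohajerin Esfahani & Kuhn, 2018; Gao, 2023). Near-minimax bounds for all scalarizations at once are known in the different setting of tabular Markov decision processes (Wang, 2026). In our setting one can remove $n$ by solving one scalarized problem for each weight in a fine grid. A union bound then gives accuracy $\sqrt{m\log N/N}$, which says nothing when $m\ge N$.

In this paper we show that the answer is governed by

$$
\rho(m,N)=\begin{cases} m^{1/4}N^{-1/2}, & m\le N^{2/3},\\[1mm] \min\Big\{1,\Big(\dfrac{\log(em/N^{2/3})}{N}\Big)^{1/3}\Big\}, & m>N^{2/3}.\end{cases}\tag{1}
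$$

Let the losses be convex, 1-Lipschitz and bounded by 1 on a compact convex subset of the Euclidean unit ball. We construct an ambiguity set which, with probability at least $1-\delta$, contains the true distribution and has efficiency loss at most a constant times

$$
\varepsilon=\rho(m,N)+\frac{\log^*N+\sqrt{\log(1/\delta)}}{\sqrt N}\tag{2}
$$

in each objective (Theorem 4.1). Here $\log^*N$ is the number of times the logarithm must be applied to $N$ to reach a value at most 1. Conversely, no procedure has worst-case error of smaller order than $\rho(m,N)$ (Theorem 4.2). For fixed $\delta$ the two bounds agree up to constants whenever $m\ge(\log^*N)^4$.

Thus, up to logarithms, a whole frontier at accuracy $r$ costs $\min\{\sqrt m,1/r\}$ times as many observations as one of its points.

The proof approximates the losses by a chain of affine minorants, generated by sampling the objectives. Convexity makes the variance of a link small at exactly those scales where there are many links. Several ingredients are borrowed:

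- Sampling from the weights is Maurey's empirical method (Pisier, 1981).
- Averaged tangents are the accuracy certificates of Nemirovski et al. (2010).
- Carmon et al. (2024) split a loss into a tangent and a nonnegative remainder in their analysis of scalar empirical minimization.
- Our treatment of permuted samples is in the spirit of Shamir (2016).
- The lower bound uses spherical caps, as in Feldman (2016).

Section 2 formulates the problem. Section 3 shows that a small family of minorants serves all scalarizations. Section 4 proves the upper and lower bounds, Sect. 5 applies them to portfolios, and Sect. 6 lists the remaining questions.

## 2 Distributionally robust multiobjective optimization: problem formulation

The letters $C,c$ denote positive absolute constants that may change from line to line. Let $X\subset\mathbb R^n$ be a nonempty compact convex subset of the unit ball of a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let $\Xi$ be a measurable space and $m\ge2$. We make two assumptions.

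**(A1)** The losses $f_i:X\times\Xi\to[-1,1]$, $i=1,\dots,m$, are measurable, and convex and 1-Lipschitz in $x$. They have measurable subgradients $g_i(x,\xi)$ with $\|g_i\|_*\le1$.

**(A2)** There is $\kappa\ge1$ with the following property. For each $k$, some measurable rule chooses $z_t\in X$ as a function of $y_1,\dots,y_{t-1}$ so that, whenever all $\|y_t\|_*\le1$,

$$
\frac1k\sum_{t=1}^k\langle y_t,z_t-x\rangle\le\frac{\kappa}{\sqrt k}\qquad\text{for all }x\in X.
$$

For the Euclidean norm, projected gradient steps give $\kappa=2$ (Zinkevich, 2003). For the simplex with the $\ell_1$ norm and $n\ge2$, exponential weights give $\kappa=\sqrt{2\log n}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

We write $Qh=\int h\,dQ$ and usually omit the argument $\xi$. The losses are known, but the distribution $P$ of $\xi$ is not. The true problem is

$$
\min_{x\in X}F(x),\qquad F_i(x)=Pf_i(x).\tag{MP}
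$$

An *ambiguity set* is a nonempty set $\mathcal W$ of probability measures on $\Xi$. Its robust counterpart is

$$
\min_{x\in X}F^{\mathcal W}(x),\qquad F_i^{\mathcal W}(x)=\sup_{Q\in\mathcal W}Qf_i(x).\tag{DRMP}
$$

Let $\mathcal B=\{\beta\in\mathbb R^m_+:\sum_i\beta_i=1\}$. For any family $(h_i)$ put $h_\beta=\sum_i\beta_ih_i$. Define

$$
v(\beta)=\min_XF_\beta,\qquad v^{\mathcal W}(\beta)=\min_XF^{\mathcal W}_\beta,\qquad \operatorname{gap}_\beta(x)=F_\beta(x)-v(\beta).
$$

**Definition 2.1** The *efficiency loss* of $\mathcal W$ is $H(\mathcal W)=\sup_{\beta\in\mathcal B}|v^{\mathcal W}(\beta)-v(\beta)|$.

This is the distance between frontiers used in Rocca (2022, Sect. 4.1), with the weights normalized in $\ell_1$. Let WMin denote the set of weakly efficient values, let $\mathbf 1=(1,\dots,1)$, and write $A\le^lB$ when $B\subseteq A+\mathbb R^m_+$.

**Proposition 2.1** *Assume (A1) and $P\in\mathcal W$. Then $H(\mathcal W)\le r$ if and only if*

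$$
\operatorname{WMin}(\mathrm{MP})\le^l\operatorname{WMin}(\mathrm{DRMP})\le^l\operatorname{WMin}(\mathrm{MP})+r\mathbf 1.
$$

*In this case:*

*(i) for every $x\in X$, some efficient solution $x'$ of (DRMP) satisfies $F(x')\le F^{\mathcal W}(x')\le F(x)+r\mathbf 1$;*

*(ii) for every $\beta\in\mathcal B$, each minimizer $x$ of $F^{\mathcal W}_\beta$ satisfies $\operatorname{gap}_\beta(x)\le r$.*

*Proof* The set $F(X)+\mathbb R^m_+$ is closed and convex. By compactness, each of its points lies above an efficient value. By separation, it equals $\{y:\langle\beta,y\rangle\ge v(\beta)\text{ for all }\beta\in\mathcal B\}$. The same holds for $F^{\mathcal W}$. All claims follow from these facts and $F\le F^{\mathcal W}$. □

## 3 Distributionally robust multiobjective optimization: scalarization and affine minorants

For a finitely supported probability measure $\pi$ on $X$, put

$$
\ell_i^\pi(x,\xi)=\int\big[f_i(z,\xi)+\langle g_i(z,\xi),x-z\rangle\big]\,d\pi(z),\qquad D_i^\pi=f_i-\ell_i^\pi .
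$$

We write $D_i^z$ when $\pi$ is the point mass at $z$. By (A1), $0\le D_i^\pi\le4$. Also, $\ell_i^\pi(\cdot,\xi)$ belongs to the class $\mathcal A$ of affine functions that are bounded by 3 on $X$ and have slope of dual norm at most 1.

The next lemma is the usual passage from regret bounds to martingale bounds [see e.g. Rakhlin and Sridharan (2017)].

**Lemma 3.1** *Assume (A2). Let $a_1,\dots,a_k$ be adapted random elements of $\mathcal A$, with conditional means $\bar a_t$. Then*

$$
\mathbb E\sup_{x\in X}\Big|\frac1k\sum_t(a_t-\bar a_t)(x)\Big|\le\frac{7\kappa}{\sqrt k}.
$$

*Proof* Let $A=k^{-1}\sum_t(a_t-\bar a_t)$, and let $d_t$ be the slope of $a_t-\bar a_t$. Apply (A2) with $y_t=\mp d_t/2$. Since $\mathbb E\langle d_t,z_t\rangle=0$,

$$
\mathbb E\sup_{x\in X}\Big(\pm\frac1k\sum_t\langle d_t,x\rangle\Big)\le\frac{2\kappa}{\sqrt k}.
$$

Hence $\mathbb E(\sup A-\inf A)\le4\kappa/\sqrt k$. At a fixed point $x_0$, orthogonality of martingale differences gives $\mathbb E|A(x_0)|\le3/\sqrt k$. Add the two bounds. □

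The *type* of a word $(i_1,\dots,i_k)\in\{1,\dots,m\}^k$ records how often each letter occurs. There are at most $e^{L(k)}$ types, where

$$
L(k)=\log\binom{m+k}{k}\le\min\Big\{k\log\frac{e(m+k)}k,\ m\log\frac{e(m+k)}m\Big\}.\tag{3}
$$

If the letters are independent with law $\beta$, then the word is uniformly distributed given its type. This conditional law does not depend on $\beta$.

**Theorem 3.1** *Assume (A1) and (A2). For every $P$ and $k$ there is a family of at most $e^{L(k)}$ finitely supported probability measures on $X$ with the following property. For each $\beta\in\mathcal B$, some member $\pi$ satisfies*

$$
\int\operatorname{gap}_\beta\,d\pi\le\frac{8\kappa}{\sqrt k},\qquad \min_{x\in X}P\ell_\beta^\pi(x)\ge v(\beta)-\frac{8\kappa}{\sqrt k}.\tag{4}
$$

*In particular, $PD_\beta^\pi(x)\le\operatorname{gap}_\beta(x)+8\kappa/\sqrt k$ for all $x\in X$.*

*Proof* For each word, run the rule in (A2) with $y_t=Pg_{i_t}(z_t)$. For a type $\nu$, let $\pi_\nu$ be the law of $z_t$ when $t$ and the word of type $\nu$ are chosen uniformly. These measures form the family.

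Fix $\beta$ and put

$$
\Gamma(\pi)=\int F_\beta\,d\pi-\min_xP\ell_\beta^\pi(x)=\sup_x\int\langle Pg_\beta(z),z-x\rangle\,d\pi(z).
$$

Draw the letters independently from $\beta$. The function $a_t(x)=\langle y_t,z_t-x\rangle$ belongs to $\mathcal A$, and its conditional mean is $\langle Pg_\beta(z_t),z_t-x\rangle$. Convexity of $\Gamma$, (A2) and Lemma 3.1 give

$$
\mathbb E\,\Gamma(\pi_\nu)\le\mathbb E\sup_x\frac1k\sum_t\bar a_t(x)\le\frac{8\kappa}{\sqrt k}.
$$

So some type satisfies this bound. Finally, $\Gamma(\pi)$ is the sum of the nonnegative numbers $\int\operatorname{gap}_\beta d\pi$ and $v(\beta)-\min_xP\ell^\pi_\beta(x)$. This proves (4). □

## 4 Distributionally robust multiobjective optimization: sensitivity to sampling

We observe $N$ independent draws from $P$. In Sects. 4.1–4.3 we assume (A1) and (A2), fix $\delta\in(0,1/2]$, take $\varepsilon$ from (2), and write $\rho=\rho(m,N)$ and $\eta=\kappa\varepsilon$.

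Since $H\le2$, the upper bounds on $H$ are trivial when $\varepsilon>1/2$; the ambiguity set can then consist of all distributions. So we assume $\varepsilon\le1/2$. As $\rho\ge N^{-1/2}$, this gives $N\ge4$, $\log^*N\ge2$ and $\varepsilon\ge3/\sqrt N$.

Let $T$ be the largest power of two with $T\le\varepsilon^{-2}$. Then $4\le T\le N/9$. Define

$$
k_0=1,\qquad k_j=\min\big\{T,\ 2^{\lceil(k_{j-1}/m)^{1/4}\rceil}k_{j-1}\big\},
$$

stopping at the first index $J$ with $k_J=T$. These numbers are powers of two and at least double at each step. Put

$$
s_j=\frac{\kappa}{\sqrt{k_j}},\qquad q_j=e^{L(k_j)},\qquad \tau_j=6L(k_j)+\log\frac1\delta,
$$

and, for $1\le j\le J$,

$$
\alpha_j=\frac{\kappa}{\sqrt N}+\sqrt{\frac{s_{j-1}\tau_j}{N}}+\frac{\tau_j}N .
$$

The $s_j$ decrease, and $\eta\le s_J\le\sqrt2\,\eta$. Also $q_j\ge\max\{m,3\cdot2^j\}$, so

$$
\sum_{j=1}^J4q_j^4e^{-\tau_j}\le\delta/6.\tag{5}
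$$

All union bounds below use (5).

**Lemma 4.1** *We have $\sum_{j=1}^J\alpha_j\le C\eta$.*

*Proof* Put $u_j=\big(L(k_j)/(N\sqrt{k_{j-1}})\big)^{1/2}$. We first show that

$$
\sum_ju_j\le C\rho,\qquad J\le C(\sqrt N\rho+\log^*N).\tag{6}
$$

Suppose $m\le N^{2/3}$, and let $a_j=k_{j-1}/m$. If $a_j\le1$, then $k_j=2k_{j-1}$, and (3) gives $u_j^2\le C\rho^2\sqrt{a_j}\log(e/a_j)$. If $a_j>1$, then $L(k_j)\le m\log(2ek_j/m)\le Cma_j^{1/4}$, so $u_j^2\le C\rho^2a_j^{-1/4}$. Since $a_j$ at least doubles, the first bound in (6) follows.

At most $1+\log_2m\le Cm^{1/4}$ indices have $a_j\le1$. For the other indices $j<J$ we have $a_{j+1}\ge2^{a_j^{1/4}}a_j$. Thus $a_{j+2}\ge e^{a_j}$ once $a_j$ exceeds an absolute constant and $j+2\le J$. As $a_j\le N$, there are at most $C\log^*N$ such indices.

Suppose $m>N^{2/3}$. Let $\Lambda=\log(em/N^{2/3})=N\rho^3$ and $K=\rho^{-2}$. Then $T\le K\le N^{2/3}<m$, so $k_j=2^j$. For $k\le K$,

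$$
L(k)\le k\log\frac{2em}k=k\Big(\log2+\Lambda+\tfrac23\log\Lambda+\log\frac Kk\Big)\le3\Lambda k\log\frac{eK}k .
$$

Hence $u_j^2\le C\rho^2\sqrt{k_j/K}\log(eK/k_j)$. Moreover $J\le\log_2N\le C\sqrt N\rho$. This proves (6).

Now put $b_j=\sqrt{s_{j-1}\tau_j/N}$. Then

$$
b_j\le\sqrt\kappa\Big(\sqrt6\,u_j+2^{-(j-1)/4}\sqrt{\log(1/\delta)/N}\Big),
$$

so $\sum_jb_j\le C\eta$. Since $\tau_j/N=b_j^2/s_{j-1}\le b_j^2/\eta$, we also get $\sum_j\tau_j/N\le C\eta$. Finally, $J\kappa/\sqrt N\le C\eta$ by (6). □

Set $\alpha_0=0$, $\alpha_{J+1}=s_J$, and $\theta_j=(\alpha_j+\alpha_{j+1})/s_j$ for $0\le j\le J$. Lemma 4.1 gives

$$
\sum_j\theta_js_j\le C\eta,\qquad\sum_j\theta_j\le C,\qquad\theta_J\ge1,\qquad\frac{\tau_J}N\le C\eta.\tag{7}
$$

In the next two subsections, $\hat P$ is the empirical measure of $M$ independent observations, where $N/6\le M\le N$.

### 4.1 Sensitivity of the objective values

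We need two concentration inequalities. The first is a consequence of the main inequality of Bousquet (2002). Let $Z=\sup_h|(\hat P-P)h|$, over a countable class of functions with $|h|\le4$ and $Ph^2\le\sigma^2$. With probability at least $1-e^{-\tau}$,

$$
Z\le2\,\mathbb EZ+\sigma\sqrt{2\tau/M}+11\tau/M.\tag{8}
$$

The classes below depend continuously on $x\in X$, so they can be replaced by countable ones.

Second, if $U_r\in[0,8]$ are adapted, with conditional means $\bar U_r$, then

$$
\mathbb E\exp\Big(\frac1{16}\sum_r(\bar U_r-2U_r)\Big)\le1,\qquad \mathbb E\exp\Big(\frac1{16}\sum_r(U_r-2\bar U_r)\Big)\le1.\tag{9}
$$

This follows by successive conditioning from $e^{-u/8}\le1-u/16$ and $e^{u/16}\le1+u/8$ on $[0,8]$.

**Proposition 4.1** *Fix a set $\mathcal X\subset X$ of at most $q_J$ points. For $0\le j\le J$, fix a nonempty family $\Pi_j$ of at most $q_j$ finitely supported probability measures on $X$. With probability at least $1-\delta/6$, the following hold for all $i$ and all choices of $\pi_j\in\Pi_j$.*

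*(i) For all $x\in X$ and $\gamma\in(0,1]$,*

$$
|(\hat P-P)\ell_i^{\pi_J}(x)|\le\frac{C\eta}\gamma+\gamma\sum_{j=0}^J\theta_jPD_i^{\pi_j}(x).
$$

*(ii) For all $x\in\mathcal X$ and all $j$,*

$$
PD_i^{\pi_j}(x)\le2\hat PD_i^{\pi_j}(x)+C\eta,\qquad \hat PD_i^{\pi_j}(x)\le2PD_i^{\pi_j}(x)+C\eta.
$$

*(iii) For all $x\in\mathcal X$, with an absolute constant $C_1$,*

$$
|(\hat P-P)f_i(x)|\le C_1\Big(\eta+\sum_{j=0}^J\theta_j\hat PD_i^{\pi_j}(x)\Big).
$$

*Proof* (i) Fix $i$, $j\ge1$, $\pi_{j-1}$ and $\pi_j$. The corresponding link of the chain has two expressions:

$$
h_x=\ell_i^{\pi_j}(x)-\ell_i^{\pi_{j-1}}(x)=D_i^{\pi_{j-1}}(x)-D_i^{\pi_j}(x).
$$

The first is affine in $x$, so Lemma 3.1 gives $\mathbb E\sup_x|(\hat P-P)h_x|\le14\kappa/\sqrt M$. The second is a difference of functions with values in $[0,4]$. Hence $|h_x|\le4$ and $Ph_x^2\le4s_{j-1}\omega_j(x)$, where

$$
\omega_j(x)=\frac{PD_i^{\pi_{j-1}}(x)+PD_i^{\pi_j}(x)}{s_{j-1}}.
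$$

Apply (8) to the functions $h_x/\sqrt{1+\omega_j(x)}$, with $\sigma^2=4s_{j-1}$. Outside an event of probability at most $e^{-\tau_j}$,

$$
|(\hat P-P)h_x|\le C\alpha_j\sqrt{1+\omega_j(x)}\qquad\text{for all }x\in X.
$$

There are at most $q_j^3$ such events at level $j$.

For the start of the chain, use $|\ell_i^{\pi_0}|\le3$ and $s_0\ge1$. Then (8) gives $\sup_x|(\hat P-P)\ell_i^{\pi_0}(x)|\le C\alpha_1$, outside at most $q_1^2$ events of probability at most $e^{-\tau_1}$ each.

Summing along the chain and using the arithmetic-geometric mean inequality, we obtain

$$
|(\hat P-P)\ell_i^{\pi_J}(x)|\le\frac C\gamma\sum_{j=1}^J\alpha_j+\gamma\sum_{j=1}^J\alpha_j\omega_j(x).
$$

Lemma 4.1 and the definition of $\theta_j$ give (i).

(ii) Apply (9) and Markov's inequality. Each inequality holds with additive term $16\tau_J/M\le C\eta$, except with probability at most $e^{-\tau_J}$. There are at most $2(J+1)q_J^3\le q_J^4$ inequalities. By (5), the total failure probability in (i) and (ii) is at most $\delta/6$.

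(iii) Write $f_i=\ell_i^{\pi_J}+D_i^{\pi_J}$. For the first term use (i) with $\gamma=1$, followed by (ii). For the second, (ii) gives $|(\hat P-P)D_i^{\pi_J}(x)|\le\hat PD_i^{\pi_J}(x)+C\eta$. Conclude with (7). □

### 4.2 Sensitivity of the solutions

The families in Theorem 3.1 depend on $P$. We now construct substitutes from the sample.

Fix $j$, and put $k=k_j$ and $b=\lfloor M/k\rfloor$, so that $bk\ge M/2$. Take a word $(i_1,\dots,i_k)$ and a permutation of the $M$ observations. Cut the first $bk$ permuted observations into $k$ consecutive batches of size $b$, with empirical measures $\hat P_1,\dots,\hat P_k$. Run the rule in (A2) with

$$
y_t=\hat P_tg_{i_t}(z_t).
$$

For a type $\nu$, let $\hat\pi_\nu$ be the law of $z_t$ when $t$, the permutation and the word of type $\nu$ are chosen independently and uniformly. Let $\hat\Pi_j$ be the family of these measures. It has at most $q_j$ members, and its construction does not use $P$.

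**Proposition 4.2** *Fix $\mathcal X\subset X$ with at most $q_J$ points. With probability at least $1-\delta/3$, the following hold for all $\beta\in\mathcal B$ and $x\in\mathcal X$.*

*(i) For each $j$, some $\pi\in\hat\Pi_j$ satisfies*

$$
PD_\beta^\pi(x)+\int\operatorname{gap}_\beta\,d\pi\le C\big(\operatorname{gap}_\beta(x)+s_j\big).
$$

*(ii) $\big|\min_X\hat Pf_\beta-v(\beta)\big|\le C\big(\operatorname{gap}_\beta(x)+\eta\big)$.*

*Proof* Let $\Pi_j^0$ be the family of Theorem 3.1 for $k=k_j$. We work on the event of Proposition 4.1 for these families and $\mathcal X$.

*Step 1: a further concentration event.* Fix $j$, $x\in\mathcal X$ and $\pi^*\in\Pi_J^0$. For a fixed word and permutation, define

$$
U_t(\xi)=D_{i_t}^{z_t}(x,\xi)+D_{i_t}^{\pi^*}(z_t,\xi)\in[0,8].
$$

The function $U_t$ is determined by the batches before $t$. Applying (9) along the permuted sample gives

$$
\mathbb E\exp\Big(\frac{bk}{16}V\Big)\le1,\qquad V=\frac1k\sum_t(P-2\hat P_t)U_t .
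$$

By Jensen's inequality, this remains true when $V$ is averaged over all permutations and all words of one type $\nu$. That average is therefore at most $32\tau_J/M\le C\eta$, except with probability at most $e^{-\tau_J}$. There are at most $q_J^4$ choices of $(j,x,\pi^*,\nu)$. By (5), all these bounds hold outside an event of probability at most $\delta/6$.

From now on the sample is fixed, and the argument is deterministic. Fix $\beta$, $j$ and $x\in\mathcal X$. Let $\mathsf E$ denote the average over a uniform $t$, a uniform permutation, and a word with independent letters of law $\beta$. Mixing over types gives, for every $\pi^*\in\Pi_J^0$,

$$
\mathsf E\,PU_t\le2\,\mathsf E\,\hat P_tU_t+C\eta.\tag{10}
$$

*Step 2: the reference minorant.* For $0\le l\le J$, choose $\pi_l^*\in\Pi_l^0$ satisfying (4) for $\beta$. Put $\pi^*=\pi_J^*$ and $\ell_i^*=\ell_i^{\pi^*}$. By Theorem 3.1 and (7),

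$$
\sum_l\theta_lPD_\beta^{\pi_l^*}(z)\le C(\operatorname{gap}_\beta(z)+\eta)\qquad\text{for all }z\in X.
$$

Average Proposition 4.1(i) with weights $\beta_i$, taking for $\gamma$ a small absolute constant. This gives

$$
|(\hat P-P)\ell_\beta^*(z)|\le\tfrac14\operatorname{gap}_\beta(z)+C\eta\qquad\text{for all }z\in X.\tag{11}
$$

Parts (ii) and (iii) of the same proposition give

$$
\hat Pf_\beta(x)\le v(\beta)+C(\operatorname{gap}_\beta(x)+\eta).\tag{12}
$$

*Step 3: averaging over permutations.* By the definition of $U_t$,

$$
\hat P_tU_t=\hat P_tf_{i_t}(x)-\hat P_t\ell_{i_t}^*(z_t)+\langle y_t,z_t-x\rangle.
$$

Under $\mathsf E$, the first term has mean $\hat Pf_\beta(x)$. The last has mean at most $s_j$, by (A2).

For the middle term, fix $t$, and let $R_t$ be the empirical measure of the observations outside the first $t-1$ batches. Condition on those batches and on $i_1,\dots,i_{t-1}$. Then $z_t$ is fixed, the letter $i_t$ is independent of the next batch, and $\hat P_t$ has mean $R_t$. Thus

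$$
\mathsf E\,\hat P_t\ell_{i_t}^*(z_t)=\mathsf E\,R_t\ell_\beta^*(z_t).
$$

The measure $R_t$ comes from a sample without replacement from $\hat P$, of size at least $M(k-t+1)/k$. Hoeffding's comparison theorem says that a convex function of a sum of vectors has no larger mean under sampling without replacement than under sampling with replacement (van der Vaart & Wellner, 1996, Proposition A.1.9). Together with Lemma 3.1, it gives

$$
\mathsf E\sup_z|(R_t-\hat P)\ell_\beta^*(z)|\le\frac1k\sum_{t=1}^k7\kappa\sqrt{\frac{k}{M(k-t+1)}}\le\frac{14\kappa}{\sqrt M}\le C\eta.
$$

Consequently,

$$
0\le\mathsf E\,\hat P_tU_t\le\hat Pf_\beta(x)-\mathsf E\,\hat P\ell_\beta^*(z_t)+Cs_j.\tag{13}
$$

This step did not use $x\in\mathcal X$, so (13) holds for every $x\in X$.

*Step 4: conclusion.* Let $\bar\pi$ be the law of $z_t$ under $\mathsf E$. It is a mixture of members of $\hat\Pi_j$ and does not depend on $x$. Put

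$$
B=PD_\beta^{\bar\pi}(x),\qquad E=\int\operatorname{gap}_\beta\,d\bar\pi,\qquad G=\int P\ell_\beta^*\,d\bar\pi-v(\beta).
$$

Then $\mathsf E\,PU_t=B+E-G$, and $G\ge-8s_J$ by (4). By (11),

$$
\mathsf E\,\hat P\ell_\beta^*(z_t)\ge v(\beta)+G-E/4-C\eta.\tag{14}
$$

Insert (12)–(14) into (10) to obtain

$$
B+E-G\le-2G+E/2+C(\operatorname{gap}_\beta(x)+s_j).
$$

Since $B\ge0$ and $G\ge-8s_J$, it follows that $B+E\le C(\operatorname{gap}_\beta(x)+s_j)$. The quantity $B+E$ is affine in $\bar\pi$, so some member of $\hat\Pi_j$ satisfies the same bound. This proves (i).

The upper bound in (ii) is (12). For the lower bound, take $j=J$ and apply (13) at an arbitrary $x'\in X$. With (14), this gives $\hat Pf_\beta(x')\ge v(\beta)-E/4-C\eta$. The bound on $E$ completes the proof. □

### 4.3 An upper bound for the efficiency loss

Take three disjoint parts of the sample, each of size $M=\lfloor N/3\rfloor$.

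1. From the first part, construct $\hat\Pi_J$ as in Sect. 4.2. Let $\mathcal X$ be the set of barycentres of its members.
2. From the second part, construct the families of Sect. 4.2 again, and call them $\Pi_0,\dots,\Pi_J$.
3. Let $\hat P$ be the empirical measure of the third part.

With $C_1$ from Proposition 4.1, define

$$
r_i(x)=C_1\Big(\eta+\sum_{j=0}^J\theta_j\min_{\pi\in\Pi_j}\hat PD_i^\pi(x)\Big),
$$

$$
\mathcal W=\big\{Q:\ Qf_i(x)\le\hat Pf_i(x)+r_i(x)\ \text{ for all }x\in\mathcal X,\ i=1,\dots,m\big\}.\tag{15}
$$

This set contains $\hat P$, so it is nonempty.

**Theorem 4.1** *Assume (A1) and (A2), and let $\delta\in(0,1/2]$. There is an ambiguity set $\mathcal W$, constructed from $N$ independent observations and defined by finitely many linear inequalities, with the following property. For every $P$, with probability at least $1-\delta$,*

$$
P\in\mathcal W\qquad\text{and}\qquad H(\mathcal W)\le C\kappa\left(\rho(m,N)+\frac{\log^*N+\sqrt{\log(1/\delta)}}{\sqrt N}\right).
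$$

*On this event, all conclusions of Proposition 2.1 hold with $r=C\kappa\varepsilon$.*

*Proof* We use (15). Let $\mathcal X^0$ be the set of barycentres of the family in Theorem 3.1 for $k=T$. This set is deterministic. By convexity, for every $\beta$ it contains a point with $\operatorname{gap}_\beta\le8s_J$.

Apply Proposition 4.2(i) to the first part of the sample, with the set $\mathcal X^0$ and $j=J$. With probability at least $1-\delta/3$, for every $\beta$ there is $x_\beta\in\mathcal X$ with $\operatorname{gap}_\beta(x_\beta)\le C\eta$.

Condition on the first part, and apply Proposition 4.2(i) to the second part with the set $\mathcal X$. With probability at least $1-\delta/3$, for all $\beta$ and $j$ there is $\pi_j\in\Pi_j$ with

$$
PD_\beta^{\pi_j}(x_\beta)\le Cs_j.\tag{16}
$$

Condition on both parts, and apply Proposition 4.1 to the third. With probability at least $1-\delta/6$, part (iii) gives $|(\hat P-P)f_i(x)|\le r_i(x)$ for all $i$ and all $x\in\mathcal X$. Hence $P\in\mathcal W$, and $F_i^{\mathcal W}\le F_i+2r_i$ on $\mathcal X$.

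By Proposition 4.1(ii), (16) and (7),

$$
\sum_i\beta_ir_i(x_\beta)\le C_1\Big(\eta+\sum_j\theta_j\big(2PD_\beta^{\pi_j}(x_\beta)+C\eta\big)\Big)\le C\eta.
$$

Therefore $v(\beta)\le v^{\mathcal W}(\beta)\le F_\beta^{\mathcal W}(x_\beta)\le v(\beta)+C\eta$ for every $\beta$. The three failure probabilities sum to less than $\delta$. □

**Remark 4.1** An individual margin $r_i(x)$ may be much larger than $\eta$. The proof needs only that the $\beta$-average of the margins is small at a point that is nearly optimal for $\beta$.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $\hat P_N$ be the empirical measure of the whole sample. With probability at least $1-\delta$, the nominal frontier satisfies $H(\{\hat P_N\})\le C\kappa\varepsilon$.*

*Proof* Apply Proposition 4.2(ii) with $M=N$ and the set $\mathcal X^0$. □

This corollary concerns values only. Nominal solutions can have a true gap of constant order, even for one objective (Shalev-Shwartz et al., 2010). The robust solutions have the guarantees of Proposition 2.1.

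The next corollary treats the interpolated uncertainty sets of Crespi et al. (2018) and Rocca (2022).

**Corollary 4.2** *Under the assumptions of Theorem 4.1, fix ambiguity sets $\mathcal U_1,\dots,\mathcal U_m$. One can construct $\mathcal W$ from the sample so that, with probability at least $1-\delta$, we have $P\in\mathcal W$ and the following holds for all $\lambda\in[0,1]$ and $\beta\in\mathcal B$. The robust problems with componentwise sets*

$$
(1-\lambda)\mathcal W+\lambda\mathcal U_i\qquad\text{and}\qquad(1-\lambda)\{P\}+\lambda\mathcal U_i
$$

*have $\beta$-scalarized optimal values within $C\kappa\varepsilon$ of each other.*

*Proof* Add the $m$ deterministic losses $F_i^{\mathcal U_i}$, which satisfy (A1). Apply Theorem 4.1 to these $2m$ objectives, at the weights $((1-\lambda)\beta,\lambda\beta)$. Finally, $\rho(2m,N)\le C\rho(m,N)$. □

### 4.4 A lower bound for the efficiency loss

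**Theorem 4.2** *Let $m\ge2$ and $N\ge1$, and let $X$ be the Euclidean unit ball of $\mathbb R^m$. There are a finite set $\Xi$ and losses satisfying (A1) such that the following hold for all procedures, possibly randomized, based on $N$ independent observations.*

*(i) For every estimator $\tilde v:\mathcal B\to\mathbb R$, there is $P$ under which $\sup_\beta|\tilde v(\beta)-v(\beta)|\ge c\rho(m,N)$ with probability at least $1/2$.*

*(ii) For every decision rule $\tilde x:\mathcal B\to X$, there is $P$ under which $\sup_\beta\operatorname{gap}_\beta(\tilde x(\beta))\ge c\rho(m,N)$ with probability at least $1/2$.*

*In particular, (i) applies to $H(\mathcal W)$ for every data-driven ambiguity set.*

*Proof* Put $\rho=\rho(m,N)$, $K=\min\{m,\rho^{-2}\}$ and $k=\max\{1,\lfloor K/32\rfloor\}$. Then $K/64\le k\le K$.

*Step 1: a packing.* There is a family $\mathcal S$ of $k$-element subsets of $\{1,\dots,m\}$, with pairwise intersections of size at most $k/2$, such that

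$$
|\mathcal S|\ge2,\qquad\log|\mathcal S|\ge ck\log(em/k).\tag{17}
$$

For $k=1$ take the singletons. Otherwise take $k$ disjoint blocks of size $q=\lfloor m/k\rfloor\ge32$, and consider the $q^k$ sets with one element in each block. Each of them meets at most $2^kq^{k/2}$ such sets in more than $k/2$ elements. A greedy choice gives $|\mathcal S|\ge(q/4)^{k/2}$, which implies (17).

Let $a_S=\mathbf 1_S/\sqrt k$. For distinct members of $\mathcal S$ we have $\|a_S+a_{S'}\|_2\le\sqrt3<7/4$. Hence the caps $\{x\in X:\langle a_S,x\rangle>7/8\}$ are disjoint.

*Step 2: the problem.* Let $\Xi=\{0,1\}^{\mathcal S}$ and

$$
f_i(x,\xi)=\frac12\max_{S\in\mathcal S}\xi_S\Big(\langle a_S,x\rangle-\frac78\Big)_+-\frac{x_i}4.
$$

These losses satisfy (A1). Put

$$
s=\frac1{2\sqrt k},\qquad\Delta=\min\Big\{\frac s2,\ \sqrt{\frac{s\log|\mathcal S|}{128N}}\Big\}.
$$

For signs $\sigma\in\{-1,1\}^{\mathcal S}$, let the $\xi_S$ be independent Bernoulli variables with means $p_S=s+\sigma_S\Delta$.

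For the weight $\beta^S=\mathbf 1_S/k$, disjointness of the caps gives

$$
2F_{\beta^S}(x)=\sum_{S'\in\mathcal S}p_{S'}\Big(\langle a_{S'},x\rangle-\frac78\Big)_+-s\langle a_S,x\rangle .
$$

With $u=\langle a_S,x\rangle$, this is at least $p_S(u-7/8)_+-su$. Equality holds at $x=ua_S$ for $u\in[0,1]$. Therefore

$$
v(\beta^S)=\begin{cases}-7s/16,&\sigma_S=1,\\-7s/16-\Delta/16,&\sigma_S=-1.\end{cases}
$$

Moreover, $\operatorname{gap}_{\beta^S}(x)\ge\Delta/32$ if $\sigma_S=1$ and $u\ge15/16$, and also if $\sigma_S=-1$ and $u\le15/16$. So an error below $\Delta/32$ in either (i) or (ii) determines all the signs.

*Step 3: the signs cannot all be recovered.* Choose the signs independently and uniformly. The $N$ observations of $\xi_S$ have one of two laws, according to $\sigma_S$. Bounding the Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence $\mathcal K$ between these laws satisfies

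$$
\mathcal K\le\frac{4N\Delta^2}{(s-\Delta)(1-s+\Delta)}\le\frac{16N\Delta^2}s\le\frac18\log|\mathcal S|.
$$

The Bayes error $p_e$ for one sign satisfies both $p_e\ge\frac14e^{-\mathcal K}$ and $p_e\ge\frac12(1-\sqrt{\mathcal K/2})$ (Tsybakov, 2009, Sect. 2.4). The first bound for $|\mathcal S|\ge4$, and the second for $|\mathcal S|\in\{2,3\}$, give $|\mathcal S|p_e\ge\log2$.

The coordinates are independent, so any procedure recovers all signs with probability at most $(1-p_e)^{|\mathcal S|}\le1/2$. The same bound then holds for some fixed $\sigma$.

*Step 4: the size of $\Delta$.* By (17),

$$
\Delta^2\ge c\min\Big\{\frac1k,\ \frac{\sqrt k\log(em/k)}N\Big\}.
$$

The first term is at least $\rho^2$. If $m\le N^{2/3}$, then $K=m$, and the second term is at least $\rho^2/8$. If $m>N^{2/3}$, then $K=\rho^{-2}\le N^{2/3}$ and $\log(em/k)\ge N\rho^3$, which gives the same bound. Thus $\Delta\ge c\rho$. □

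## 5 Application to portfolio optimization

Consider $n\ge2$ assets without short sales, so that

$$
X=\Big\{x\in\mathbb R^n_+:\ \sum_lx_l=1\Big\}.
$$

We use the $\ell_1$ norm, which measures turnover.

The mean-variance criteria fit (A1). Let $\xi=(R,R')$ consist of two independent, identically distributed return vectors in $[-1,1]^n$, with mean $\mu$ and covariance $\Sigma$. The losses $-\langle R,x\rangle$ and $\frac18\langle R-R',x\rangle^2$ have expectations $-\langle\mu,x\rangle$ and $\frac14x^T\Sigma x$.

For these two criteria alone, entrywise confidence intervals for $(\mu,\Sigma)$ already give loss $O(\sqrt{\log n/N})$. The next theorem also covers criteria that are not determined by a few moments, such as convex recourse costs or margins computed as maxima over stress scenarios.

**Theorem 5.1** *Let $X$ be the simplex with the $\ell_1$ norm, and let $m\ge2$, $N\ge1$ and $\delta\in(0,1/2]$.*

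*(i) For any $m$ losses satisfying (A1), there is a data-driven ambiguity set $\mathcal W$ such that, for every $P$, with probability at least $1-\delta$, we have $P\in\mathcal W$ and*

$$
\operatorname{WMin}(\mathrm{MP})\le^l\operatorname{WMin}(\mathrm{DRMP})\le^l\operatorname{WMin}(\mathrm{MP})+C\varepsilon\sqrt{\log n}\;\mathbf 1 .
$$

*(ii) There is an absolute constant $C_0$ such that, if $n\ge C_0m$, both conclusions of Theorem 4.2 hold for suitable losses on $X$ satisfying (A1).*

*Proof* (i) Apply Theorem 4.1 and Proposition 2.1 with $\kappa=\sqrt{2\log n}$.

(ii) By Figiel et al. (1977), there are $d\le Cm$ and a linear map $A:\mathbb R^m\to\mathbb R^d$ with $\frac12\|y\|_2\le\|Ay\|_1\le\|y\|_2$. For $n\ge2d$, the map $Bx=(x_l-x_{d+l})_{l\le d}$ is 1-Lipschitz and sends $X$ onto the unit ball of $\ell_1^d$. With the losses $f_i$ of Theorem 4.2, define

$$
9\tilde f_i(x,\xi)=\min_{\|y\|_2\le1}\big\{f_i(y,\xi)+2\|Bx-Ay\|_1\big\}+2\min_{\|y\|_2\le1}\|Bx-Ay\|_1 .
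$$

These functions are convex and satisfy (A1).

Let $y(x)$ be a measurable choice of minimizer in the second term. For every $y$ in the ball,

$$
f_i(y,\xi)+2\|Bx-Ay\|_1+2\|Bx-Ay(x)\|_1\ge f_i(y,\xi)+\|y-y(x)\|_2\ge f_i(y(x),\xi).
$$

Thus $9\tilde f_i(x,\xi)\ge f_i(y(x),\xi)$, with equality when $Bx=Ay(x)$. Every point of the Euclidean ball arises as $y(x)$ for such an $x$. So the scalarized optimal values of the new problem are $v(\beta)/9$. A portfolio $x$ with gap $r$ gives a point $y(x)$ with gap at most $9r$. The claim follows from Theorem 4.2. □

## 6 Concluding remarks

For bounded convex Lipschitz losses in Euclidean space and a fixed confidence level, the smallest worst-case efficiency loss lies between constant multiples of $\rho(m,N)$ and $\rho(m,N)+\log^*N/\sqrt N$. Three questions remain.

First, we have not removed the term $\log^*N/\sqrt N$. It matters only when $m<(\log^*N)^4$. It arises because each link of the chain contributes $\kappa/\sqrt N$.

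Second, the results are statistical, and we make no claim of computational efficiency. The set (15) has at most $m\binom{m+T}{T}$ constraints. This is polynomial in $N$ for fixed $m$, and polynomial in $m$ for fixed accuracy, but the coefficients involve averages over all permutations of the sample. A tractable ambiguity set with the same loss would be valuable.

Third, the portfolio bounds differ by a further factor $\sqrt{\log n}$. The exact joint dependence on the numbers of assets and objectives is open.

## References

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

Carmon, D., Livni, R., & Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. In *Proceedings of AISTATS*.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

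Crespi, G. P., Kuroiwa, D., & Rocca, M. (2018). Robust optimization: Sensitivity to uncertainty in scalar and vector cases, with applications. *Operations Research Perspectives*, 5, 113–119.

Duchi, J., & Namkoong, H. (2019). Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68), 1–55.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems 29*.

Figiel, T., Lindenstrauss, J., & Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 53–94.

Fliege, J., & Werner, R. (2014). Robust multiobjective optimization & applications in portfolio optimization. *European Journal of Operational Research*, 234, 422–433.

Fliege, J., & Xu, H. (2011). Stochastic multiobjective optimization: Sample average approximation and applications. *Journal of Optimization Theory and Applications*, 151, 135–162.

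Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 71, 2291–2306.

Kuroiwa, D., & Lee, G. M. (2012). On robust multiobjective optimization. *Vietnam Journal of Mathematics*, 40, 305–317.

Li, Y., Wang, L., & Chen, X. (2026). An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization. arXiv:2609.02722.

Mohajerin Esfahani, P., & Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, 171, 115–166.

Nemirovski, A., Juditsky, A., Lan, G., & Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 1574–1609.

Nemirovski, A., Onn, S., & Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 52–78.

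Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

Rakhlin, A., & Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. In *Proceedings of COLT*.

Rocca, M. (2022). Sensitivity to uncertainty and scalarization in robust multiobjective optimization: An overview with application to mean-variance portfolio optimization. *Annals of Operations Research*.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2635–2670.

Shamir, O. (2016). Without-replacement sampling for stochastic gradient methods. In *Advances in Neural Information Processing Systems 29*.

Súkeník, P., & Lampert, C. H. (2022). Generalization in multi-objective machine learning. arXiv:2208.13499.

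Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Wang, Y. (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*.
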